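\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\cS{{\cal S}}
\def\cL{{\cal L}}
\def\N{{\cal N}}
\def\Y{{\bf Y}}
\def\bxi{{\boldsymbol\xi}}
\def\d{{\rm d}}

\title{\bf Scalable Isolation of Causative Attacks:\\ When Does One Score per Coordinate Suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure estimation under causative attacks requires isolating the compromised coordinates among exponentially many candidate sets, while the parameter of interest is still unknown. The scalable rule of Sihag and Tajer does this by computing one score per coordinate and sorting the scores. This paper asks how much of the optimal isolation error exponent is retained by the best possible scores. The coordinates follow a $p$-dimensional exponential family, and an attack replaces the parameter $X$ by $h(X)$. We characterize the best exponent exactly through a bottleneck-cycle problem. For injective, orientation-preserving attacks, the worst-case loss is decided by the dimension. For $p=1$, sorting loses nothing. For $p=2$, it loses nothing when the number of compromised coordinates is unknown, and it retains at least half of the exponent when that number is known. The constant $1/2$ is sharp. These guarantees come from Brouwer's theorem on fixed-point-free maps of the plane. For $p\geq3$, a quadratic attack on Gaussian data defeats every score, although the optimal error probability decays exponentially. In large Gaussian networks with $p\ge3$, exactly $p+1$ rankings are needed to guarantee a positive fraction of the optimal exponent, and $2p$ linear rankings attain all of it.
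\end{abstract}

\section{Introduction}

\subsection{Motivation}

A causative attack changes the statistical model of some coordinates of the data, for instance some sensors in a network. In the secure estimation framework of Sihag and Tajer~\cite{ST}, the statistician decides which coordinates are compromised and estimates the parameter $X$ under the selected model. With $m$ coordinates, of which up to $K$ are compromised, there are $\sum_{i=1}^K\binom mi$ models to compare. The scalable rule of~\cite{ST} avoids this enumeration. It computes a marginal likelihood ratio at each coordinate and accuses the coordinates with the largest ratios.

If $X$ were known, the likelihood ratio would be the right score. Since $X$ is unknown, the same local data may be typical of an attack under one value of $X$ and of a clean coordinate under another. The optimal rule resolves this ambiguity by comparing coordinates. A score, on the other hand, arranges all possible local data in one linear order, which has to serve every value of $X$. We ask when such an order exists, and how much reliability is lost by using the best one.

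\subsection{Overview and Contributions}

Clean coordinates produce samples from a member $g_X$ of a $p$-dimensional exponential family, and compromised ones produce samples from $g_{h(X)}$. Let $\psi^*$ be the optimal isolation error exponent. Let $\psi_d$ be the best exponent of a rule that sorts the coordinates by $d$ local scores and accuses a leading segment of one of the $d$ lists.

\medskip\noindent\textbf{\textsl{Optimal score:}} Theorem~\ref{thm:cycle} determines $\psi_1$ for every continuous attack. The only obstruction to sorting is a cycle of local estimates, each of which should be ranked above its predecessor.

\medskip\noindent\textbf{\textsl{Role of the dimension:}} For injective, orientation-preserving attacks, Theorems~\ref{thm:plane}--\ref{thm:many} give the following exact worst-case values. The first two rows are infima over all exponential families and all such attacks with $\psi^*>0$. The last row concerns Gaussian data with $m>\max\{2K,p^2\}$.
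\begin{center}
\begin{tabular}{lccc}
\hline
 & $p=1$ & $p=2$ & $p\geq3$\\
\hline
$\psi_1/\psi^*$, number of compromised coordinates unknown & $1$ & $1$ & $0$\\
$\psi_1/\psi^*$, number known, $m\geq3$ & $1$ & $1/2$ & $0$\\
least $d$ for which $\psi^*>0$ implies $\psi_d>0$ & $1$ & $1$ & $p+1$\\
\hline
\end{tabular}
\end{center}
The planar guarantees require no monotone likelihood ratio, and the attack need not be smooth or weak. For Gaussian data we also show that $2p$ explicit rankings attain $\psi^*$ against every attack.

\subsection{Related Studies}

Theorem~7 of~\cite{ST} (in the numbering of the December 2018 version) asserts that sorting marginal likelihood ratios attains the optimal exponent. Theorem~\ref{thm:space} and Section~\ref{sec:case1} show that this needs further assumptions when $X$ is unknown. Theorem~\ref{thm:plane} gives conditions under which the conclusion holds for a different score.

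For scalar families with monotone likelihood ratio, the optimality of sorting is classical~\cite{Lehmann}, and we include $p=1$ only for comparison. In outlier hypothesis testing, Li, Nitinawarat, and Veeravalli~\cite{LNV} show that a local score attains the optimal exponent for one outlier when the typical law is known. When that law is unknown, their test couples all the sequences. The low-complexity tests in~\cite{BZV,DWZ} are exponentially consistent, but they also score a sequence by comparing it with others. The study in~\cite{XCC} treats sequential testing with shared unknown parameters, where signals and noises have disjoint parameter sets. In our setting the clean law is unknown, and every compromised law is also a possible clean law. We are not aware of an earlier characterization of the best local score in this setting, or of its dependence on the dimension.

Several tools are borrowed. Theorem~\ref{thm:bench} is a standard large-deviations benchmark. The representation of an acyclic relation by a real function follows utility theory~\cite{Peleg} and Conley's Lyapunov functions~\cite{Conley}, and the matching converse is the argument behind nontransitive dice~\cite{dice}. The planar proof uses Brouwer's theorem~\cite{Brouwer} and the perturbation argument of Franks for chains of disjoint discs~\cite{Franks}. Related statements for Euclidean $\varepsilon$-chains appear in~\cite{BF}. We extend Franks' argument to overlapping Kullback--Leibler balls by means of their power diagram~\cite{BNN}. The lower bound of $p+1$ rankings uses the Borsuk--Ulam theorem in the manner familiar from Borsuk graphs~\cite{Matousek}.

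\section{Data Model and Definitions}

\subsection{Attack Model}

Consider a minimal exponential family
\begin{align}
g_\theta(y)=\exp\{\langle\theta,t(y)\rangle-A(\theta)\}\ ,\qquad\theta\in\Theta\ ,
\end{align}
where $\Theta\subseteq\R^p$ is nonempty, open, and convex. The function $A$ is smooth and has a positive definite Hessian. An \emph{attack} is a known continuous map $h:\Theta\to\Theta$. The parameter $X$ may take any value in $\Theta$. Given $X=x$ and the compromised set $S\subseteq\{1,\dots,m\}$, the coordinates are independent. Coordinate $l$ produces a block $\Y_l$ of $n$ independent samples from $g_{\theta_l(S,x)}$, where
\begin{align}
\theta_l(S,x)\triangleq\begin{cases}h(x)\ ,&l\in S\\ x\ ,&l\notin S\end{cases}\ .
\end{align}
We denote the law of the data by $\P_{S,x}$. The set $S$ belongs to one of two families.
\begin{itemize}
\item \emph{Unknown count:} $\cS=\{S:1\leq|S|\leq K\}$ with $2\leq K<m$. This is the family in~\cite{ST}.
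\item \emph{Known count:} $\cS=\{S:|S|=K\}$ with $1\leq K<m$. This includes the case $K=1$ of~\cite{ST}.
\end{itemize}
Statements that do not name a family hold for both.

\begin{definition}[Regular Attack]
An attack is regular if it is injective and preserves orientation.
\end{definition}
\noindent Injectivity means that $X$ remains identifiable from a compromised coordinate. Orientation is preserved whenever the attack can be switched on continuously through injective maps.

\subsection{Information Measures}

The Kullback--Leibler divergence of $g_\xi$ from $g_\theta$ is
\begin{align}\label{eq:KL}
D(\xi\|\theta)=A(\theta)-A(\xi)-\langle\nabla A(\xi),\theta-\xi\rangle\ .
\end{align}
We use the Chernoff information in its variational form (cf.~\cite[Sec.~11.9]{CT}), and measure the strength of an attack by $C_h$:
\begin{align}
C(\theta,\theta')\triangleq\inf_{\xi\in\Theta}\max\{D(\xi\|\theta),D(\xi\|\theta')\}\ ,\qquad C_h\triangleq\inf_{x\in\Theta}C(x,h(x))\ .
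\end{align}
For $\bxi\in\Theta^m$, we define $I_{S,x}(\bxi)\triangleq\sum_lD(\xi_l\|\theta_l(S,x))$.

Fix compact convex sets $\Theta_n\subseteq\Theta\cap[-n,n]^p$ that eventually contain each compact subset of $\Theta$. The \emph{local estimate} $\hat\xi_l$ maximizes the likelihood of $\Y_l$ over $\Theta_n$.

The \emph{Gaussian model} is the case $\Theta=\R^p$ and $g_\theta=\N(\theta,{\bf I}_p)$. In this model we take $\hat\xi_l$ to be the sample mean, and we have
\begin{align}
D(\xi\|\theta)=\tfrac12\|\xi-\theta\|^2\ ,\qquad C_h=\tfrac18\Delta^2\ ,\qquad\mbox{where}\quad\Delta\triangleq\inf_x\|h(x)-x\|\ .
\end{align}

\subsection{Decision Cost Functions}

We study the isolation stage, in which an attack is present. An isolation rule $\hat S$ is a sequence, indexed by $n$, of possibly randomized maps from the data to $\cS$. Its error exponent is
\begin{align}
\psi(\hat S)\triangleq\inf_{S\in\cS,\;x\in\Theta}\ \liminf_{n\to\infty}-\frac1n\log\P_{S,x}(\hat S\neq S)\ ,
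\end{align}
and $\psi^*$ is the supremum of $\psi(\hat S)$ over all rules.

\begin{remark}[Priors]\label{rem:prior}
As in~\cite{ST}, one may instead average the error probability over a prior on $(S,X)$ before taking the exponent. Our converse bounds hold for this exponent under every prior of full support (Lemma~\ref{lem:change}). In the Gaussian model our error bounds are uniform in $x$ (Lemma~\ref{lem:tail}). Hence, in that model, all the theorems also hold for the prior-averaged exponent.
\end{remark}

\section{Scalable Attack Isolation}

The following class of rules keeps the sorting step of~\cite{ST} and leaves everything else free.

\begin{definition}[Ranking Rules]
A ranking orders the coordinates by real scores $s_l(\Y_l,\omega)$, where $\omega$ is a common random seed independent of $(S,X)$ and the data. The score functions may depend on $l$ and $n$. Ties are broken by an order that does not depend on the data. A set is a top set if each of its members outranks each non-member. A $d$-ranking rule always outputs a top set of one of $d$ rankings, and it may use all the data to choose among these sets. We denote the supremum of $\psi(\hat S)$ over such rules by $\psi_d$.
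\end{definition}

A $d$-ranking rule compares at most $dK$ sets. Maximizing a product of local likelihood ratios over $\cS$, as in~\cite{ST}, is a one-ranking rule. Clearly $\psi_1\leq\psi_2\leq\dots\leq\psi^*$. We first record the benchmark.

\begin{theorem}[Optimal Exponent]\label{thm:bench}
We have
\begin{align}\label{eq:bench}
\psi^*=\min_{S\neq S'}\ \inf_{x,x'\in\Theta}\ \inf_{\bxi\in\Theta^m}\max\{I_{S,x}(\bxi),I_{S',x'}(\bxi)\}\ .
\end{align}
Moreover, $\psi^*\leq2C_h$, and $\psi^*\leq C_h$ when the count is unknown. In the Gaussian model,
\begin{align}\label{eq:benchG}
\psi^*=\frac18\min_{S\neq S'}\ \inf_{x,x'}\ \sum_{l=1}^m\|\theta_l(S,x)-\theta_l(S',x')\|^2\ ,
\end{align}
and $\psi^*\geq\Delta^2/16$ if $m>2K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bench}.\end{proof}

\section{Scalable Attack Isolation: Optimal Decision Rules}

The large-deviations cost of observing the estimate $\xi$ at a clean coordinate and $\xi'$ at a compromised one, under the least favorable $x$, is
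\begin{align}
w(\xi,\xi')\triangleq\inf_{x\in\Theta}\ \big[D(\xi\|x)+D(\xi'\|h(x))\big]\ .
\end{align}
When this cost is small, a good score must place $\xi'$ above $\xi$. These demands cannot all be met around a cycle. Accordingly, with indices taken modulo $k$, we define
\begin{align}
\Gamma\triangleq\inf_{k\geq1}\ \inf_{\xi_1,\dots,\xi_k\in\Theta}\ \max_{1\leq i\leq k}w(\xi_i,\xi_{i+1})\ .
\end{align}

\begin{theorem}[Optimal Score]\label{thm:cycle}
For every attack,
\begin{align}
\psi_1=\min\{\psi^*,\Gamma\}\ .
\end{align}
There is a Borel function $s:\Theta\to[0,1]$, independent of $n$, $m$, and $K$, such that
\begin{align}\label{eq:score}
w(\xi,\xi')<\Gamma\quad\Longrightarrow\quad s(\xi)<s(\xi')\ ,
\end{align}
and Algorithm~\ref{alg} with this single score attains $\psi_1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

\begin{algorithm}[h]
\caption{-- Isolation with score functions $s^{(1)},\dots,s^{(d)}$}\label{alg}
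\begin{algorithmic}[1]
\State Compute the local estimates $\hat\bxi=(\hat\xi_1,\dots,\hat\xi_m)$
\State For each $j\leq d$, sort the coordinates by $s^{(j)}(\hat\xi_l)$
\State Let $\cL$ be the list of top sets of these rankings that belong to $\cS$
\State \Return a set $S\in\cL$ that minimizes $\inf_xI_{S,x}(\hat\bxi)$
\end{algorithmic}
\end{algorithm}

In particular, neither randomization nor different scores at different coordinates can improve the exponent. The score $s$ is designed offline and need not have a closed form. On any finite grid in $\Theta$, a function satisfying~\eqref{eq:score} is obtained by topologically sorting the directed graph $\{w<\Gamma\}$.

\section{The Role of the Parameter Dimension}

\subsection{One and Two Parameters}

A cycle of small cost is an approximately periodic orbit of $h$, and a point at which the attack is hard to notice is an approximately fixed point. In the plane, the former forces the latter. The next theorem makes this quantitative in every exponential family.

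\begin{theorem}[Sorting in Low Dimensions]\label{thm:plane}
\leavevmode
\begin{enumerate}
\item If $p=1$, then $\psi_1=\psi^*$ for every attack.
\item If $p=2$ and the attack is regular, then $\Gamma\geq C_h$. Consequently,
\begin{align}
\psi_1=\psi^*\quad\mbox{for an unknown count}\ ,\qquad\psi_1\geq\tfrac12\psi^*\quad\mbox{for a known count}\ .
\end{align}
\item If $p=2$ and the attack is regular and has no fixed point, then there is one score for which $\P_{S,x}(S\mbox{ is not a top set})$ decays exponentially for every $S$ and $x$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:plane}.\end{proof}

The third part covers attacks that fade near the boundary of $\Theta$, for which $C_h=0$ and the worst-case exponents vanish. This always happens, for example, in the family of all positive laws on a ternary alphabet. Next, we show that the factor $1/2$ cannot be improved, and that the loss is small for attacks that stretch distances only slightly.

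\begin{theorem}[Sharpness]\label{thm:sharp}
Consider the Gaussian model with $p=2$ and a known count.
\begin{enumerate}
\item For every $m\geq3$ and every $K<m$, the infimum of $\psi_1/\psi^*$ over smooth regular attacks with $\psi^*>0$ equals $1/2$.
\item If a regular attack is $L$-Lipschitz with $L\geq1$, then $\psi_1\geq\frac{2}{1+L^2}\,\psi^*$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\subsection{Three or More Parameters}

In three dimensions, an attack can have periodic orbits while moving every point by at least a fixed distance.

\begin{theorem}[Failure of Every Score]\label{thm:space}
In the Gaussian model with $p\geq3$, consider the regular attack
\begin{align}\label{eq:screw}
h(x)=(-x_2,\ x_1,\ x_3+1-x_1^2-x_2^2,\ x_4,\dots,x_p)\ .
\end{align}
Then $\psi^*=1/4$ for a known count and $\psi^*\geq1/16$ for an unknown count, whereas $\psi_1=0$. In fact, for every one-ranking rule and every $n$, some pair $(S,x)$ has $\P_{S,x}(\hat S\neq S)\geq1/4$.
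\end{theorem}
\begin{proof}See Appendix~\ref{app:space}.\end{proof}

This failure can be repaired by using several rankings, and the next theorem specifies how many.

\begin{theorem}[Number of Rankings]\label{thm:many}
Consider the Gaussian model.
\begin{enumerate}
\item For every attack, $\psi_{p+1}\geq\psi^*/p^2$ and $\psi_{2p}=\psi^*$. The latter is attained by Algorithm~\ref{alg} when the scores are the $p$ components of $\hat\xi_l$ and their negatives.
\item If $p\geq3$ and $m>\max\{2K,p^2\}$, there is a smooth regular attack with $\psi^*>0$ and $\psi_p=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:many}.\end{proof}

\section{Case Studies: Isolation in Sensor Networks}

All three cases use the Gaussian model.

\subsection{Case 1: A Scalar Bias}\label{sec:case1}

The marginal likelihood ratio can fail even when another score is optimal. Let $p=1$, $m=2$, $K=1$, and $h(x)=x+1$. By Theorems~\ref{thm:bench} and~\ref{thm:plane}, $\psi_1=\psi^*=1/4$. Give $X$ the prior $\frac12\N(-b,1)+\frac12\N(b,1)$. The marginal density of a clean sample is proportional to $e^{-y^2/4}\cosh(by/2)$. Hence, the product of the marginal likelihood ratios ranks the sensors by the sample average of
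\begin{align}
\lambda(y)=\frac{2y-1}4+\log\frac{\cosh(b(y-1)/2)}{\cosh(by/2)}\ .
\end{align}
For $b\geq1$ we have $|\lambda(y)/b|\leq1+|y|$. As $b\to\infty$, $\lambda(y)/b$ converges to $\frac12(|y-1|-|y|)$, which is non-increasing and not constant. By dominated convergence, for a large fixed $b$ and $N\sim\N(0,1)$, we have $\E\lambda(x+1+N)<\E\lambda(x+N)$ at $x=0$, and hence for all $x$ near $0$. For these $x$, the rule accuses the clean sensor with probability tending to one. Its prior-averaged error probability therefore does not vanish.

\subsection{Case 2: Planar Spoofing in Opposite Directions}

Let $X=(u,v)$ be a position, and let $h$ be the time-one map of the vector field $(\cos u,\sin u)$, which is a regular attack. On the lines $u=\pm\pi/2$ the displacement is $(0,\pm1)$, so no linear score is consistent. The function $e^v\sin u$ increases strictly along the flow, so $h$ has no fixed point. The displacement is periodic in $u$ and independent of $v$, and hence $\Delta>0$. By Theorem~\ref{thm:plane}, a single nonlinear score attains $\psi^*$ when the count is unknown, and $\psi^*>0$ if $m>2K$.

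\subsection{Case 3: A Mirroring Attack}

The orientation assumption cannot be dropped. The diffeomorphism $h(u,v)=(-u,v+1-u^2)$ moves $(u,v)$ by the distance $1+u^2$, so $\psi^*\geq1/16$ when $m>2K$. It exchanges $(1,0)$ and $(-1,0)$, so $\Gamma=\psi_1=0$.

\section{Conclusion}

We have characterized the best isolation exponent attainable by sorting one local score. Against regular attacks, sorting is optimal on the line. In the plane it is optimal or within a sharp factor of two, depending on whether the count is unknown or known. In higher dimensions it can fail completely, and $p+1$ rankings are then necessary and sufficient to retain a positive exponent in large Gaussian networks. The analysis assumes conditionally independent coordinates that share one model and one known attack map. We have not determined whether fewer than $2p$ rankings always attain $\psi^*$ for $p\geq3$, or the sharp planar constant for $m=2$.

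\appendix

\section{Proof of Theorem~\ref{thm:bench}}\label{app:bench}

We start with two lemmas that are used throughout.

\begin{lemma}\label{lem:tail}
For every $S$, $x$, and $E\geq0$, we have $\P_{S,x}(I_{S,x}(\hat\bxi)\geq E)\leq e^{-nE+o(n)}$. In the Gaussian model the bound is uniform in $(S,x)$.
\end{lemma}
\begin{proof}
In the Gaussian model, $2nI_{S,x}(\hat\bxi)$ is chi-squared with $pm$ degrees of freedom, which gives the claim.

In general, consider one coordinate with parameter $\theta$. Let $\bar t$ be the sample average of $t$, and put $\ell(\xi)=\langle\xi-\theta,\bar t\rangle-A(\xi)+A(\theta)$. Fix a closed Euclidean ball $B\subset\Theta$ centered at $\theta$, and take $n$ so large that $B\subseteq\Theta_n$. The first-order condition for $\hat\xi$ gives
\[
\ell(\hat\xi)-D(\hat\xi\|\theta)=\langle\hat\xi-\theta,\bar t-\nabla A(\hat\xi)\rangle\geq0\ .
\]
Substitute $\xi=(1-\frac1n)\hat\xi+\frac1n\zeta$ with $\zeta\in B$. By the concavity of $\ell$,
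\[
\int_{\Theta_n}e^{n\ell(\xi)}\,\d\xi\ \geq\ n^{-p}e^{(n-1)\ell(\hat\xi)}\int_Be^{\ell(\zeta)}\,\d\zeta\ \geq\ c\,n^{-p}e^{(n-1)D(\hat\xi\|\theta)}\ .
\]
The last step uses Jensen's inequality. The constant $c>0$ depends neither on $n$ nor on the data, because the linear term of $\ell$ averages to zero over $B$. Since $e^{n\ell(\xi)}$ is a likelihood ratio, the left side has expectation ${\rm vol}(\Theta_n)\leq(2n)^p$. Hence $\E\,e^{(n-1)D(\hat\xi\|\theta)}=O(n^{2p})$. Multiplying over the independent coordinates and applying Markov's inequality completes the proof.
\end{proof}

Let $\Q_\bxi$ be the law under which the coordinates are independent and coordinate $l$ samples from $g_{\xi_l}$.

\begin{lemma}\label{lem:change}
Suppose that fixed triples $(S_i,x_i,\bxi^i)$, $i=1,\dots,N$, satisfy $\sum_i\Q_{\bxi^i}(\hat S\neq S_i)\geq1$ for every $n$. Then $\psi(\hat S)\leq\max_iI_{S_i,x_i}(\bxi^i)$. The same bound holds for the exponent in Remark~\ref{rem:prior}.
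\end{lemma}
\begin{proof}
Let $E$ exceed the maximum. The quantity $\frac1n\log(\d\Q_{\bxi^i}/\d\P_{S_i,x})$ is a fixed continuous function of $x$ and the averages $\bar t_1,\dots,\bar t_m$. It equals $I_{S_i,x_i}(\bxi^i)<E$ at $x=x_i$ and $\bar t_l=\nabla A(\xi^i_l)$. By the law of large numbers, there is a neighborhood $O_i$ of $x_i$ such that, with $\Q_{\bxi^i}$-probability tending to one, it is below $E$ for all $x\in O_i$.

For each $n$, some $i$ has $\Q_{\bxi^i}(\hat S\neq S_i)\geq1/N$. For large $n$, this $i$ satisfies
\[
\P_{S_i,x}(\hat S\neq S_i)\geq e^{-nE}/(2N)\qquad\mbox{for all }x\in O_i\ .
\]
This bounds the prior-averaged exponent by $E$. One index $i$ occurs for infinitely many $n$, so $\psi(\hat S)\leq E$ as well.
\end{proof}

Let $E^*$ be the right side of~\eqref{eq:bench}. Applying Lemma~\ref{lem:change} to $(S,x,\bxi)$ and $(S',x',\bxi)$ gives $\psi^*\leq E^*$. Conversely, if $I_{S,x}(\hat\bxi)<E^*$, then $I_{S',x'}(\hat\bxi)\geq E^*$ for all $S'\neq S$ and all $x'$. Thus the last step of Algorithm~\ref{alg}, applied to any list $\cL\subseteq\cS$, satisfies
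\begin{align}\label{eq:list}
\P_{S,x}(\hat S\neq S)\leq\P_{S,x}(S\notin\cL)+\P_{S,x}(I_{S,x}(\hat\bxi)\geq E^*)\ .
\end{align}
Taking $\cL=\cS$ and using Lemma~\ref{lem:tail} gives $\psi^*=E^*$.

Now let $x'=x$, and let $S$ and $S'$ differ by exchanging two coordinates. Put $\xi_l=\zeta$ at these two coordinates and $\xi_l=\theta_l(S,x)$ elsewhere. This gives
\begin{align}\label{eq:swap}
\psi^*\leq D(\zeta\|x)+D(\zeta\|h(x))\qquad\mbox{for all }\zeta,x\in\Theta\ ,
\end{align}
so $\psi^*\leq2C_h$. When the count is unknown, $S$ and $S'$ can differ in a single coordinate, and the same choice gives $\psi^*\leq C_h$.

In the Gaussian model, the best $\bxi$ in~\eqref{eq:bench} is the midpoint of the two parameter vectors, which gives~\eqref{eq:benchG}. Without loss of generality $S'\not\subseteq S$. If some coordinate lies outside $S\cup S'$, the sum in~\eqref{eq:benchG} is at least
\begin{align}\label{eq:clean}
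\|x-h(x')\|^2+\|x-x'\|^2\geq\Delta^2/2\ .
\end{align}
Such a coordinate always exists when $m>2K$.

\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

\begin{lemma}\label{lem:order}
Let $R=\bigcup_{k\geq1}A_k\times B_k$ be a relation on $\Theta$, where the sets $A_k$ and $B_k$ are Borel. If $R$ has no directed cycle, loops included, then some Borel $s:\Theta\to[0,1]$ satisfies $s(\xi)<s(\xi')$ for all $(\xi,\xi')\in R$.
\end{lemma}
\begin{proof}
Let $F_k$ be the set of points reachable from $B_k$ in zero or more steps of $R$. It is a union of sets $B_j$, and hence Borel. Put $s=\sum_k2^{-k}{\bf 1}_{F_k}$. Let $(\xi,\xi')\in A_k\times B_k$. Every $F_j$ that contains $\xi$ contains $\xi'$, and $\xi'\in F_k$. On the other hand $\xi\notin F_k$, since a path from some $b\in B_k$ to $\xi$, followed by the step $(\xi,b)$, would be a cycle. Hence $s(\xi')\geq s(\xi)+2^{-k}$.
\end{proof}

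\noindent\emph{Achievability.} The relation $\{w<\Gamma\}$ has no cycle, by the definition of $\Gamma$. It is open, since $w$ is an infimum of continuous functions, so it is a countable union of open rectangles. Lemma~\ref{lem:order} gives~\eqref{eq:score}. If $I_{S,x}(\hat\bxi)<\Gamma$, then $w(\hat\xi_a,\hat\xi_b)<\Gamma$ for all $a\notin S$ and $b\in S$, and so $S$ is a top set. By~\eqref{eq:list} and Lemma~\ref{lem:tail}, Algorithm~\ref{alg} has exponent at least $\min\{\psi^*,\Gamma\}$.

\medskip\noindent\emph{Converse.} Fix a one-ranking rule and $E>\Gamma$. There are points $\xi_i$ and $x_i$, indexed modulo $k$, with
\[
D(\xi_i\|x_i)+D(\xi_{i+1}\|h(x_i))<E\ .
\]
Traversing the cycle twice if needed, assume that $k$ is even. Let $l_i=1$ for odd $i$ and $l_i=2$ for even $i$. Choose $S_i\in\cS$ that contains $l_{i+1}$ but not $l_i$. Let $\bxi^i$ equal $\xi_i$ at coordinate $l_i$, equal $\xi_{i+1}$ at $l_{i+1}$, and equal $\theta_l(S_i,x_i)$ at every other $l$. Then $I_{S_i,x_i}(\bxi^i)<E$.

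Draw one seed $\omega$ and independent blocks $Z_i$ of $n$ samples from $g_{\xi_i}$. Score $Z_i$ as if it were observed at coordinate $l_i$. The scores, with their tie-breaking priorities, cannot increase all the way around the cycle. Hence, for at least one $i$, the block $Z_i$ outranks $Z_{i+1}$. The probability that this happens for a given $i$ is the $\Q_{\bxi^i}$-probability that $l_i$ outranks $l_{i+1}$. In that event $S_i$ is not a top set, and so $\hat S\neq S_i$. Therefore
\begin{align}\label{eq:dice}
\sum_{i=1}^k\Q_{\bxi^i}(\hat S\neq S_i)\geq1\ .
\end{align}
Lemma~\ref{lem:change} gives $\psi(\hat S)\leq E$. Hence $\psi_1\leq\Gamma$, and $\psi_1\leq\psi^*$ holds by definition.

\section{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

\noindent\emph{Part 1.} If $h$ has a fixed point, then $\psi^*=0$. Otherwise, by continuity and symmetry, assume that $h(x)>x$ for all $x$. Let $\xi\geq\xi'$ and $x\in\Theta$. Move the pair $(x,h(x))$ linearly to $(\xi,\xi')$. At some time its two entries have a common value $\zeta$. The divergence $D(\cdot\|\theta)$ increases as its argument moves away from $\theta$, since its derivative at $\zeta$ is $A''(\zeta)(\zeta-\theta)$. By~\eqref{eq:swap},
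\[
D(\xi\|x)+D(\xi'\|h(x))\geq D(\zeta\|x)+D(\zeta\|h(x))\geq\psi^*\ .
\]
Every cycle has a step with $\xi_i\geq\xi_{i+1}$, so $\Gamma\geq\psi^*$, and Theorem~\ref{thm:cycle} applies.

\medskip
For the plane we use Brouwer's theorem~\cite{Brouwer,Franks}: \emph{an orientation-preserving homeomorphism of $\R^2$ that has a periodic point has a fixed point.}

It is known that this remains true for every continuous, injective, orientation-preserving $F:\R^2\to\R^2$~\cite{Ortega}, and we include a short reduction. By invariance of domain, $F$ is an open embedding. Take copies $P_0,P_1,\dots$ of the plane, and identify the point $(z,j)$ of $P_j$ with the point $(F(z),j+1)$ of $P_{j+1}$. The resulting space is an increasing union of open discs. It is thus a simply connected non-compact surface, that is, a plane. The map $(z,j)\mapsto(F(z),j)$ is an orientation-preserving homeomorphism of this plane, with inverse $(z,j)\mapsto(z,j+1)$. It inherits the periodic points of $F$, and each of its fixed points gives a fixed point of $F$. The theorem also applies to $\Theta$, which is homeomorphic to $\R^2$.

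We call $U(\xi,r)\triangleq\{\theta\in\Theta:D(\xi\|\theta)<r\}$ a \emph{ball}, and call a set $U$ \emph{free} if $h(U)\cap U=\emptyset$. A \emph{closed chain} is a sequence $U_1,\dots,U_k$ with $h(U_i)\cap U_{i+1}\neq\emptyset$ for all $i$ modulo $k$.

\begin{lemma}\label{lem:chain}
If $p=2$ and $h$ is regular and has no fixed point, then there is no closed chain of free balls. The balls may overlap and may have different radii.
\end{lemma}
\begin{proof}
Suppose that there is one, and take a shortest one, $U_i=U(\xi_i,r_i)$ for $i=1,\dots,k$. Since the balls are free, $k\geq2$. Choose $a_i\in U_i$ with $b_{i+1}\triangleq h(a_i)\in U_{i+1}$.

We claim that neither $a_i$ nor $b_i$ lies in $U_j$ for $j\neq i$. If $a_i\in U_j$, then $U_{i+1},\dots,U_j$ is a closed chain. If $b_i\in U_j$, then $U_j,\dots,U_{i-1}$ is a closed chain. Both omit position $i$, which contradicts minimality.

Put $\sigma_i(\theta)=D(\xi_i\|\theta)-r_i$. By~\eqref{eq:KL}, each $\sigma_i$ is convex and each difference $\sigma_i-\sigma_j$ is affine. Hence, the sets
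\[
V_i\triangleq\{\theta\in U_i:\ \sigma_i(\theta)<\sigma_j(\theta)\ \mbox{ for all }j\neq i\}
\]
are open, convex, and pairwise disjoint. At $a_i$ and $b_i$ we have $\sigma_i<0\leq\sigma_j$, so both points lie in $V_i$.

By flowing along the segments from $b_i$ to $a_i$, we obtain an orientation-preserving homeomorphism $\phi$ of $\Theta$ that is the identity outside $\bigcup_iV_i$, maps each $V_i$ onto itself, and satisfies $\phi(b_i)=a_i$. Then $\phi\circ h$ sends $a_i$ to $a_{i+1}$, so it has a periodic point. By Brouwer's theorem, $\phi(h(z))=z$ for some $z$. Since $h(z)\neq z$, the point $h(z)$ lies in some $V_i$, and then so does $z$. Thus $U_i$ is not free, a contradiction.
\end{proof}

\noindent\emph{Part 2.} We may assume that $C_h>0$, so that $h$ has no fixed point. Every ball of radius $C_h$ is free, since a ball of this radius containing $z$ and $h(z)$ would give $C(z,h(z))<C_h$. If $\Gamma<C_h$, there are a cycle $(\xi_i)$ and points $x_i$ with $x_i\in U(\xi_i,C_h)$ and $h(x_i)\in U(\xi_{i+1},C_h)$. This contradicts Lemma~\ref{lem:chain}. Hence $\Gamma\geq C_h$, and the remaining claims follow from Theorems~\ref{thm:bench} and~\ref{thm:cycle}.

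\medskip\noindent\emph{Part 3.} Put $r(\xi)=\inf_z\max\{D(\xi\|z),D(\xi\|h(z))\}$. This function is upper semicontinuous, and each ball $U(\xi,r(\xi))$ is free. Consider the relation
\[
R=\bigcup_{x\in\Theta}\ \{\xi:D(\xi\|x)<r(\xi)\}\times\{\xi':D(\xi'\|h(x))<r(\xi')\}\ .
\]
By continuity in $x$, the union may be restricted to a countable dense set. By Lemma~\ref{lem:chain}, $R$ has no cycle. With the score from Lemma~\ref{lem:order}, the set $S$ is a top set unless $D(\hat\xi_l\|\theta_l(S,x))\geq r(\hat\xi_l)$ for some $l$. By Lemma~\ref{lem:tail}, it suffices to show for each $\theta$ that
\[
\inf\{D(\xi\|\theta):\ D(\xi\|\theta)\geq r(\xi)\}>0\ .
\]
If this fails, there are $\xi_k$ and $z_k$ for which $D(\xi_k\|\theta)$, $D(\xi_k\|z_k)$, and $D(\xi_k\|h(z_k))$ all tend to zero. By~\eqref{eq:KL},
\[
D(\xi\|\theta)+D(\xi\|z)=2D\big(\xi\,\big\|\,\tfrac{\theta+z}2\big)+\Big[A(\theta)+A(z)-2A\big(\tfrac{\theta+z}2\big)\Big]\ .
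\]
The bracket is continuous in $z$, vanishes at $z=\theta$, and increases strictly along rays from $\theta$. It is therefore bounded away from zero outside each neighborhood of $\theta$. Hence $z_k\to\theta$ and $h(z_k)\to\theta$, so $h(\theta)=\theta$, a contradiction.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\noindent\emph{Part 1.} The lower bound is in Theorem~\ref{thm:plane}. For $0<\eta<1$, choose an increasing diffeomorphism $f$ of $\R$ with
\[
f(-2\eta)=2\eta\ ,\qquad f(-\eta)=1+\eta\ ,\qquad f(2\eta)=1+2\eta\ ,
\]
and let $h(u,v)=(f(u),\,v+3u/\eta)$. This is a smooth regular attack.

For $x_0=(-2\eta,0)$ we have $h(x_0)=(2\eta,-6)$ and $h(h(x_0))=(1+2\eta,0)$. Let $\xi_1$ be the midpoint of $x_0$ and $h(h(x_0))$, and let $\xi_2=h(x_0)$. Use $x=x_0$ in $w(\xi_1,\xi_2)$ and $x=h(x_0)$ in $w(\xi_2,\xi_1)$. This gives
\[
\psi_1\leq\Gamma\leq(1+4\eta)^2/8\ .
\]
Since $\eta$ is arbitrary, it remains to prove that $\psi^*\geq1/4$. For $x=(u,v)$ we have
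\begin{align}\label{eq:gate}
\|h(x)-x\|<3\quad\Longrightarrow\quad|u|<\eta\ \mbox{ and }\ f(u)>1+\eta\ .
\end{align}
In particular $\Delta\geq1$. For $S\neq S'$, let $r=|S\setminus S'|\geq1$ and $T=\|h(x)-x'\|^2+\|x-h(x')\|^2$. The sum in~\eqref{eq:benchG} equals
\[
rT+(K-r)\|h(x)-h(x')\|^2+(m-K-r)\|x-x'\|^2\ .
\]
Suppose that it is less than $2$.

If $m>2r$, one of the last two coefficients is positive. Hence $\|h(x)-h(x')\|$ or $\|x-x'\|$ is below $\sqrt2$, as are both distances in $T$. By the triangle inequality, $h$ moves both $x$ and $x'$ by less than $2\sqrt2<3$. By~\eqref{eq:gate}, both distances in $T$ exceed $1$. Thus $T>2$, a contradiction.

If $m=2r$, then $r\geq2$ because $m\geq3$. The two-point cycle formed by $\frac12(x+h(x'))$ and $\frac12(x'+h(x))$ shows that $\Gamma\leq T/8$. By Theorem~\ref{thm:plane}, $T\geq8C_h=\Delta^2\geq1$. Thus $rT\geq2$, again a contradiction.

\medskip\noindent\emph{Part 2.} Assume that $\Delta>0$, since otherwise $\psi^*=0$. Suppose that a cycle has $w(\xi_i,\xi_{i+1})<\Delta^2/(2+2L^2)$ for all $i$. For suitable points $x_i$, the Cauchy--Schwarz inequality gives
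\[
\|h(\xi_i)-\xi_{i+1}\|\leq L\|\xi_i-x_i\|+\|h(x_i)-\xi_{i+1}\|<\Delta\ .
\]
Let $U_{i+1}$ be an open disc of diameter $\Delta$ containing $h(\xi_i)$ and $\xi_{i+1}$. These discs form a closed chain of free balls, contrary to Lemma~\ref{lem:chain}. Hence $\Gamma\geq\Delta^2/(2+2L^2)$, and the claim follows from $\psi^*\leq\Delta^2/4$ and Theorem~\ref{thm:cycle}.

\section{Proof of Theorem~\ref{thm:space}}\label{app:space}

The map~\eqref{eq:screw} is a bijection with Jacobian determinant $1$, so it is regular. Write $z=x_1+{\rm i}x_2$, $z'=x_1'+{\rm i}x_2'$, and $\rho=|z|^2+|z'|^2$. Then $|{\rm i}z-z'|^2+|z-{\rm i}z'|^2=2\rho$, and the third components of $h(x)-x'$ and $h(x')-x$ sum to $2-\rho$. Hence,
\[
\|h(x)-x'\|^2+\|x-h(x')\|^2\ \geq\ 2\rho+\tfrac12(2-\rho)^2\ =\ 2+\tfrac12\rho^2\ \geq\ 2\ .
\]
Taking $x'=x$ gives $\Delta\geq1$, and $x=0$ shows that $\Delta=1$.

If neither of $S$ and $S'$ contains the other, the sum in~\eqref{eq:benchG} is therefore at least $2$. Together with $\psi^*\leq2C_h$, this gives $\psi^*=1/4$ for a known count. If one set contains the other, some coordinate lies outside both because $K<m$, and~\eqref{eq:clean} applies. This gives $\psi^*\geq1/16$ for an unknown count.

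The point $(1,0,\dots,0)$ has period four, so $\Gamma=0$. In the converse of Appendix~\ref{app:cycle}, let $\xi_i=x_i$ run through its orbit. Then $\Q_{\bxi^i}=\P_{S_i,x_i}$, and~\eqref{eq:dice} with $k=4$ gives the last claim.

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

\noindent\emph{Part 1.} Fix $(S,x)$ and put $v=h(x)-x$. For a unit vector $u$ with $\langle u,v\rangle\geq0$, let $B_u$ be the event that $S$ is not a top set for the scores $\langle u,\hat\xi_l\rangle$. The score of a compromised coordinate minus that of a clean one has law $\N(\langle u,v\rangle,2/n)$. Hence,
\[
\P_{S,x}(B_u)\leq m^2\exp\{-n\langle u,v\rangle^2/4\}\ .
\]
A regular simplex inscribed in the unit sphere has inradius $1/p$, so one of its $p+1$ vertices satisfies $\langle u,v\rangle\geq\|v\|/p$. With these $p+1$ scores, $\P_{S,x}(S\notin\cL)\leq m^2e^{-n\Delta^2/(4p^2)}$.

With the $2p$ signed basis vectors, choose on each axis $j$ the sign of $v_j$. The resulting $p$ events $B_u$ depend on different components of the noise, so they are independent. Hence $\P_{S,x}(S\notin\cL)\leq m^{2p}e^{-n\Delta^2/4}$. Both claims now follow from~\eqref{eq:list}, Lemma~\ref{lem:tail}, and $\psi^*\leq\Delta^2/4$.

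\medskip\noindent\emph{Part 2.} We first construct an attack that acts as the antipodal map on arbitrarily fine nets of spheres. We then show that this defeats any $p$ rankings.

\smallskip\emph{Step 1: the attack.} Let $e$ be the last basis vector. Let $Z=-Z$ be a finite subset of the unit sphere with $\pm e\notin Z$. For $z\in Z$, join $z+2e$ to $-z$ by the path
\[
\gamma_z(t)=(1-t)(z+2e)-tz+\kappa_z\,(\cos2\pi t-1,\ \sin2\pi t,\ 0,\dots,0)\ ,\qquad0\leq t\leq1\ ,
\]
where $\kappa_z=3$ if $z_p>1/2$, and $\kappa_z=0$ otherwise. We claim that
\begin{align}\label{eq:arc}
\|2e+\gamma_z(t)-\gamma_z(t')\|\geq1/2\qquad\mbox{for all }t,t'\in[0,1]\ .
\end{align}
With $u=t-t'$, this vector equals $2(1-u)e-2uz+c$, where $\|c\|=2\kappa_z|\sin\pi u|$, and $c\perp e$ because $p\geq3$. Its component along $e$ is $2-2u(1+z_p)$. There are four cases.
\begin{itemize}
\item If $u\leq1/4$, the component along $e$ is at least $1$.
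\item If $u>1/4$ and $z_p\leq1/2$, then $c=0$ and the squared norm is at least $4[1-3u(1-u)]\geq1$.
\item If $1/4<u\leq5/6$ and $z_p>1/2$, then $\|c\|\geq3$, so the part orthogonal to $e$ has norm at least $1$.
\item If $u>5/6$ and $z_p>1/2$, the component along $e$ is at most $-1/2$.
\end{itemize}
This proves~\eqref{eq:arc}.

The $2|Z|$ endpoints of the paths are distinct, since $-e\notin Z$. As $p\geq3$, general position provides pairwise disjoint polygonal paths with the same endpoints, arbitrarily close to the paths $\gamma_z$. Choose pairwise disjoint, connected, open neighborhoods $W_z$ of them, each within distance $1/8$ of $\gamma_z$. They all lie within distance $10$ of the origin. There is an orientation-preserving diffeomorphism $\phi$, compactly supported in $\bigcup_zW_z$, that preserves each $W_z$ and satisfies $\phi(z+2e)=-z$. The map $h(x)=\phi(x+2e)$ satisfies $h(z)=-z$ on $Z$. For every $x$, the vector $h(x)-x$ either equals $2e$ or is within $1/4$ of a vector in~\eqref{eq:arc}. Hence $\|h(x)-x\|\geq1/4$.

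For each $k\geq1$, choose such a set $Z_k$ so that every point of the sphere is within $1/(2k)$ of it. Translate the corresponding construction by $c_k=(30k,0,\dots,0)$. The supports are disjoint and locally finite, so the maps combine into one diffeomorphism $\phi$. The attack $h(x)=\phi(x+2e)$ is smooth and regular, has $\Delta\geq1/4$, and satisfies
\[
h(c_k+z)=c_k-z\qquad\mbox{for all }k\geq1\mbox{ and }z\in Z_k\ .
\]
Since $m>2K$, Theorem~\ref{thm:bench} gives $\psi^*\geq1/256$.

\smallskip\emph{Step 2: a statement about orders.} Fix $k$, move the origin to $c_k$, and write $Z=Z_k$. The Lyusternik--Shnirel'man form of the Borsuk--Ulam theorem~\cite[Theorem~2.1.1]{Matousek} states that if $p$ closed sets cover the unit sphere of $\R^p$, then one of them contains two antipodal points. Given a coloring of $Z$ with $p$ colors, apply it to the closed $1/(2k)$-neighborhoods of the color classes. We find two points $z,z'$ of the same color with $\|z+z'\|\leq1/k$. They are necessarily distinct.

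Call a pair $(l,z)\in\{1,\dots,m\}\times Z$ an \emph{item}. A \emph{configuration} consists of items $(a,z)$ and $(b_1,z^1),\dots,(b_p,z^p)$ such that $a,b_1,\dots,b_p$ are distinct and $\|z+z^j\|\leq1/k$ for all $j$. Given $p$ total orders on the items, call the configuration \emph{bad} if, for every $j$, the item $(b_j,z^j)$ is above $(a,z)$ in order $j$. We claim that a bad configuration always exists.

Suppose not. Let $F_j(a,z)$ be the set of coordinates $b\neq a$ for which some item $(b,z')$ with $\|z+z'\|\leq1/k$ is above $(a,z)$ in order $j$. If all $p$ of these sets had at least $p$ elements, we could choose distinct representatives and obtain a bad configuration. Hence, each item $(a,z)$ has an index $j$ with $|F_j(a,z)|\leq p-1$.

Since $m>p^2$, for each $z$ one such index is shared by a set $G(z)$ of $p+1$ coordinates $a$. Color $z$ by this index. Take $z,z'$ of the same color $j$ with $\|z+z'\|\leq1/k$. Among the items in $G(z)\times\{z\}$ and $G(z')\times\{z'\}$, consider the lowest one in order $j$. By symmetry, assume that it is $(a,z)$. Then $F_j(a,z)\supseteq G(z')\setminus\{a\}$ has at least $p$ elements. This contradiction proves the claim.

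\smallskip\emph{Step 3: the exponent.} Fix a $p$-ranking rule. Draw its seed, and for each item $(l,z)$ draw an independent block of $n$ samples from $g_z$. Score this block as if it were observed at coordinate $l$. This yields $p$ random total orders on the items, where ties within one coordinate are broken arbitrarily. By Step~2, the probabilities that the finitely many configurations are bad sum to at least one.

For each configuration, choose $S\in\cS$ that contains $a$ and none of the $b_j$. This is possible because $m-K>m/2>p$. Put $x=-z$, so that $h(x)=z$. Let $\bxi$ equal $z^j$ at coordinate $b_j$ and $\theta_l(S,x)$ at every other coordinate $l$. Then $I_{S,x}(\bxi)\leq p/(2k^2)$.

The probability that the configuration is bad equals the $\Q_\bxi$-probability that $b_j$ outranks $a$ in ranking $j$ for every $j$. In that event $S$ is not a top set of any of the rankings, and so $\hat S\neq S$. Lemma~\ref{lem:change} gives $\psi(\hat S)\leq p/(2k^2)$. Letting $k\to\infty$ proves that $\psi_p=0$.

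\end{document}
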